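\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Denoising by convex relaxation: a short proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
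Fefferman, Gangopadhyay, Lassas, Marty and Narayanan proved a finite-sample error bound for a denoiser that applies principal component analysis and then projects onto an estimated convex hull. We give a short proof of their theorem, with the same algorithm, hypotheses and conclusion. Their argument relies on a uniform law of large numbers over subspaces, Chatterjee's theorem on convex least squares, and Dudley's entropy integral. Ours needs none of these, and quotes only Gaussian concentration and the bounded differences inequality. The PCA error is bounded by exchanging one direction of the fitted subspace. The Gaussian width is bounded by examining one extremal pair of points of the support. The proof also shows that the reduced dimension can be chosen independently of the intrinsic dimension.
\end{abstract}

\section{Introduction}

High-dimensional measurements, such as the particle images of Cryo-electron microscopy, often consist of a signal with few degrees of freedom and a large amount of noise. Denoising is the task of estimating the signal behind one measurement, using the other measurements to learn where signals lie.

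In the model considered here, the signals $X_i$ are drawn independently from an unknown probability measure $\mu_0$, whose support $\MM_0$ is a compact subset of the closed unit ball of $\R^n$. One sees only $Y_i=X_i+Z_i$, where the $Z_i\sim\NN(0,\sigma^2I_n)$ are independent of each other and of the signals, and $\sigma$ is known. Low dimensionality is expressed by the \emph{lower-mass condition}: for a known integer $d\ge1$ and a known $a>0$,
\begin{equation}\label{eq:mass}
 \mu_0(B(x,t))\ge a\,t^d\qquad(x\in\MM_0,\ 0<t\le2).
\end{equation}

Fefferman, Gangopadhyay, Lassas, Marty and Narayanan \cite{FGLMN}, who write $c_{\MM_0}\omega_d$ for $a$, proposed to reduce the dimension by PCA and then to project onto the convex hull of the reduced support. The hull is learned from the tails of the noisy sample, by a technique that originates in work on manifold fitting \cite{large}. Their main result \cite[Theorem 6.1]{FGLMN} bounds the error by a PCA bias, a statistical risk and an algorithmic error. We keep this decomposition and simplify the treatment of its terms.

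\begin{enumerate}
\item \textbf{PCA bias.} The proof in \cite{FGLMN} compares the risks of whole subspaces, using a uniform bound from \cite[Lemma 3.2]{FILN}. We compare the fitted subspace with a competitor that differs from it in one direction. Concentration of a single matrix average then suffices.

\item \textbf{Statistical risk.} The proof in \cite{FGLMN} passes from covering numbers at all scales to the Gaussian width by Dudley's integral, and from the width to the risk through Chatterjee's localized variational problem \cite{Cha}. We apply \eqref{eq:mass} to two balls of one radius, centered at the pair of points that maximizes a H\"older quotient (Lemma~\ref{lem:pair}). This bounds the width by a moment of a one-dimensional Gaussian. The tail bound follows because the error is a Lipschitz function of the noise.

\item \textbf{Algorithmic error.} The proof in \cite{FGLMN} uses minimax duality and estimates separately the length and the direction of the step taken by the algorithm. We expand the squared error once.
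\end{enumerate}

The only other proof of the theorem known to us is the original one, and we retain several of its ideas: truncation of the noise, a separated set as a benchmark for PCA, the passage from a mean square to a supremum by \eqref{eq:mass}, and the elementary inequalities for convex projection. Section~\ref{sec:tails} is their analysis of the support oracle, condensed to a calculation on the line. No result of \cite{FGLMN} is assumed.

Other ingredients also have precedents. Van de Geer and Wainwright \cite[Theorem 2.1]{vdGW} observed that Lipschitz concentration can replace Chatterjee's argument. Frobenius-norm concentration of a second-moment matrix is standard in kernel PCA \cite[Lemma 1]{ZB}, and our exchange step is the dimension count behind the Courant--Fischer theorem. Lemma~\ref{lem:pair} is a Morrey-type inequality in the tradition of Garsia, Rodemich and Rumsey \cite{GRR}. Far more general inequalities of this type are proved by iteration over scales in \cite[Proposition 2.1]{Bed} and \cite[Theorem 6]{AGH}. For a linear function the H\"older seminorm is finite from the outset, so the familiar device of absorbing that seminorm applies and no iteration is needed.

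\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $P_K$ for the nearest-point map onto a compact convex set $K$. This map is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:obtuse}
 \ip{y-P_Ky}{x-P_Ky}\le0\qquad(x\in K).
\end{equation}
Balls are closed. Taking $t=2$ in \eqref{eq:mass} shows that $a\le2^{-d}$. We use three standard tail bounds.

\begin{enumerate}
\item[(G)] If $Z\sim\NN(0,\sigma^2I_n)$ and $f$ is $1$-Lipschitz, then $\p\{f(Z)>\E f(Z)+\sigma u\}\le e^{-u^2/2}$ for $u\ge0$ \cite[Theorem 5.6]{BLM}. In particular, $\p\{|\Pi Z|>\sigma(\sqrt k+u)\}\le e^{-u^2/2}$ for an orthogonal projection $\Pi$ of rank $k$.

\item[(H)] The average of $N$ i.i.d.\ Euclidean vectors of norm at most $b$ is within $b(1+\sqrt{2\log(1/\alpha)})/\sqrt N$ of its mean, with probability at least $1-\alpha$. Indeed, this distance has mean square at most $b^2/N$, and changing one vector changes it by at most $2b/N$. By the bounded differences inequality \cite[Theorem 6.2]{BLM}, it exceeds its expectation by more than $t$ with probability at most $e^{-Nt^2/(2b^2)}$.

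\item[(B)] Let $T$ be binomial with parameters $N,q$. If $q\ge2\tau$, then $\p\{T\le N\tau\}\le e^{-N\tau/6}$. If $q\le\tau/2$, then $\p\{T>N\tau\}\le e^{-N\tau/6}$. Both follow from Markov's inequality, since $\E2^{-T}\le e^{-Nq/2}$ and $\E2^T\le e^{Nq}$.
\end{enumerate}

\medskip
\noindent\textbf{Preview of the Main Result.}
Informally, with enough samples the output $\widehat X$ for a fresh observation $Y=X+Z$ satisfies, with high probability,
\[
 |\widehat X-X|\ \lesssim\ (\eps_0^2/a)^{1/(d+2)}+\sqrt\sigma\,\log^{1/4}(1/a)+\eps .
\]
Here $\eps_0$ determines the reduced dimension and $\eps$ is the tolerance of the projection step. Theorem~\ref{thm:main} is the precise statement.

\section{Algorithm}\label{sec:algo}

The following procedure is Algorithms 1--3 of \cite{FGLMN}. It takes three independent inputs: a PCA batch $Y_1,\dots,Y_{N_0}$, an oracle batch of $N_{\mathrm{oracle}}$ further observations, and a target $Y=X+Z$. Its parameters are $\eps_0,\delta,\rho>0$. Ties are broken by any measurable rule.

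\subsection{The three steps}

\noindent\textbf{Dimension reduction.}
Let $D=\min(n,\lceil(a\eps_0^d)^{-1}\rceil)$. Choose a $D$-dimensional linear subspace $S$ minimizing $\sum_{i\le N_0}\dist(Y_i,S)^2$, and let $\Pi$ be the orthogonal projection onto it. The unknown set $K=\conv(\Pi\MM_0)$ has support function
\[
 h(v)=\max_{x\in K}\ip xv=\max_{x\in\MM_0}\ip xv\qquad(v\in S).
\]

\noindent\textbf{Support estimation.}
Let $\varphi$ be the density of $\NN(0,\sigma^2)$ on $\R$, and put
\[
 m=a\delta^d,\qquad r=\frac{\sigma^2}{\delta}\log\frac1m,\qquad \Gamma=m\varphi(r),\qquad j_0=\lceil1/\delta\rceil+1 .
\]
For a unit vector $v\in S$, let $\widehat q_j$ be the fraction of oracle observations $Y_i$ for which $\ip{\Pi Y_i}v=\ip{Y_i}v$ falls in the bin $(j\delta,(j+1)\delta]$. Let $\widehat\jmath$ be the first $j\ge j_0$ with $\widehat q_j\le\delta\Gamma$, and set $\widehat h(v)=\widehat\jmath\,\delta-r$.

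\medskip
\noindent\textbf{Projection.}
Fix a finite $\rho$-net $\VV$ of the unit sphere of $S$, without reference to the oracle batch or the target. With $y=\Pi Y$, return
\begin{equation}\label{eq:output}
 \widehat X=y-\lambda v_0,\qquad
 v_0\in\operatorname*{arg\,max}_{v\in\VV}\bigl(\ip yv-\widehat h(v)\bigr),\qquad
 \lambda=\max\bigl\{0,\ip y{v_0}-\widehat h(v_0)\bigr\}.
\end{equation}

\subsection{The PCA subspace}

\begin{proposition}[PCA bias]\label{prop:pca}
Let $\alpha\in(0,1)$ and $R\ge\sigma(\sqrt n+\sqrt{2\log(N_0/\alpha)})$, and put
\[
 \theta=\frac{(R+1)^2}{\sqrt{N_0}}\bigl(1+\sqrt{2\log(1/\alpha)}\bigr).
\]
With probability at least $1-2\alpha$,
\[
 \max_{x\in\MM_0}|x-\Pi x|\le2\left(\frac{4\eps_0^2+2\theta}{a}\right)^{1/(d+2)}.
\]
\end{proposition}

\begin{proof}
We may assume $D<n$. Write $Q(v)=\E\ip Xv^2$ and $\widehat Q(v)=N_0^{-1}\sum_{i\le N_0}\ip{Y_i}v^2$. By (G), with probability at least $1-\alpha$ we have $|Z_i|\le R$ for all $i\le N_0$. Conditionally on this event, the $Z_i$ are still i.i.d., orthogonally invariant and independent of the signals. The matrices $Y_iY_i^\top$ are then i.i.d., with Frobenius norm at most $(R+1)^2$ and mean $\E XX^\top+\kappa I$ for some scalar $\kappa$. So (H) shows that, outside an event of total probability at most $2\alpha$,
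\begin{equation}\label{eq:cov}
 |\widehat Q(v)-Q(v)-\kappa|\le\theta\qquad\text{for all unit vectors }v.
\end{equation}

Let $A\subset\MM_0$ be a maximal set with mutual distances greater than $2\eps_0$. Either $A$ is a single point, or $\eps_0<1$ and \eqref{eq:mass} applies to the disjoint $\eps_0$-balls about its points. In both cases $A$ has at most $D$ points.

Take $x\in\MM_0$ with $s=|x-\Pi x|>0$, and let $v=(x-\Pi x)/s$. The space $W=S+\R v$ has dimension $D+1$, so it contains a unit vector $w$ orthogonal to $A$. Every point of $\MM_0$ is within $2\eps_0$ of $A$, whence $Q(w)\le4\eps_0^2$. For each unit vector $e\in W$ and each $y\in\R^n$,
\[
 \dist(y,W\cap e^\perp)^2=\dist(y,W)^2+\ip ye^2 .
\]
Since $S=W\cap v^\perp$ fits the batch at least as well as $W\cap w^\perp$, we get $\widehat Q(v)\le\widehat Q(w)$. Finally, $s\le1$ and $\ip{\cdot}v\ge s/2$ on $B(x,s/2)$. Hence \eqref{eq:mass} and \eqref{eq:cov} give
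\[
 a(s/2)^{d+2}\le Q(v)\le Q(w)+2\theta\le4\eps_0^2+2\theta.\qedhere
\]
\end{proof}

\section{Support values from Gaussian tails}\label{sec:tails}

In this section and the next we condition on the PCA batch, so that $S$, $K$ and $\VV$ are fixed. The oracle is run under the conditions
\begin{equation}\label{eq:regime}
 0<\delta\le\min\{1/4,\sigma/2\},\qquad \log(1/m)\ge1,\qquad r\ge2+4\delta .
\end{equation}

\begin{proposition}[Accuracy of the oracle]\label{prop:oracle}
Under \eqref{eq:regime}, every unit vector $v\in S$ satisfies
\[
 \p\bigl\{|\widehat h(v)-h(v)|>3\delta\bigr\}\le\frac{r+2}{\delta}\,e^{-N_{\mathrm{oracle}}\delta\Gamma/6}.
\]
\end{proposition}

\begin{proof}
Put $q_j=\E\widehat q_j$ and $s_j=j\delta-h(v)$. Since $|h(v)|\le1$, we have $s_j>0$ for $j\ge j_0$. The variable $\ip Xv$ never exceeds $h(v)$. By \eqref{eq:mass} at a maximizing point, it is at least $h(v)-\delta$ with probability at least $m$. The independent variable $\ip Zv$ has density $\varphi$, which decreases on $[0,\infty)$. Therefore
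\[
 m\delta\,\varphi(s_j+2\delta)\le q_j\le\delta\,\varphi(s_j)\qquad(j\ge j_0).
\]
By the definition of $r$, we have $\varphi(r+k\delta)=m^ke^{-k^2\delta^2/(2\sigma^2)}\varphi(r)$. Taking $k=-1$ and $k=2$ gives, for $j\ge j_0$,
\[
 q_j\ge\frac{e^{-1/8}}m\,\delta\Gamma\ge2\delta\Gamma\quad\text{if }s_j\le r-3\delta,
 \qquad
 q_j\le m\delta\Gamma\le\frac{\delta\Gamma}2\quad\text{if }s_j\ge r+2\delta .
\]
Let $j_1$ be the integer with $r+2\delta\le s_{j_1}<r+3\delta$. By \eqref{eq:regime}, $j_0\delta<1+2\delta\le j_1\delta<r+2$. Apply (B), with $\tau=\delta\Gamma$, to bin $j_1$ and to each bin $j\ge j_0$ with $s_j\le r-3\delta$. These are at most $(r+2)/\delta$ bins in all. Outside an event of the stated probability, the scan thus passes every bin with $s_j\le r-3\delta$ and stops no later than $j_1$. Then $|\widehat h(v)-h(v)|=|s_{\widehat\jmath}-r|<3\delta$.
\end{proof}

\section{Risk of the exact projection}

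Let $X',X''$ be independent samples from $\mu_0$, independent of everything else. Let
\[
 U=\frac{X'-X''}{|X'-X''|}
\]
be the direction of the chord between them, with $U=0$ if they coincide. Put $p=4\log_2(1/a)$, so that $p\ge4d$. The next lemma bounds the oscillation of a linear function on $\MM_0$ by one moment of its slope along this random chord.

\begin{lemma}[Extremal pair]\label{lem:pair}
For every $g\in\R^n$,
\[
 \max_{x',x''\in\MM_0}\ip g{x'-x''}\le18\,\bigl(\E|\ip gU|^p\bigr)^{1/p}.
\]
\end{lemma}

\begin{proof}
The quotient $|\ip g{x'-x''}|/|x'-x''|^{1/2}$, taken to be $0$ on the diagonal, is continuous on $\MM_0\times\MM_0$. Let $H$ be its maximum. The left side of the lemma is at most $\sqrt2H$, and we may assume $H>0$.

Choose a maximizing pair and write $|x'-x''|=16t$, where $0<t\le1/8$. Order the pair so that $\ip g{x'-x''}=4H\sqrt t$. With probability at least $(at^d)^2$, both $|X'-x'|\le t$ and $|X''-x''|\le t$. On this event the definition of $H$ gives
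\[
 \ip g{X'-X''}\ge4H\sqrt t-2H\sqrt t,\qquad\text{while}\qquad|X'-X''|\le18t .
\]
So $\ip gU\ge H/(9\sqrt t)$ there. Since $a^{2/p}=1/\sqrt2$ and $t^{2d/p}\ge\sqrt t$,
\[
 \bigl(\E|\ip gU|^p\bigr)^{1/p}\ge(at^d)^{2/p}\,\frac H{9\sqrt t}\ge\frac{\sqrt2H}{18}.\qedhere
\]
\end{proof}

\begin{proposition}[Statistical risk]\label{prop:risk}
Let $J\ge44\,\sigma^{-1}\sqrt{\log(1/a)}$. For all $x\in\MM_0$ and $u\ge0$,
\[
 \p\bigl\{|P_K(\Pi x+\Pi Z)-\Pi x|>\sigma(\sqrt J+u)\bigr\}\le e^{-u^2/2}.
\]
\end{proposition}

\begin{proof}
The function $f(z)=|P_K(\Pi x+\Pi z)-\Pi x|$ is $1$-Lipschitz, so by (G) it suffices to show that $\E f(Z)^2\le\sigma^2J$. By \eqref{eq:obtuse} and the definition of $K$,
\[
 f(z)^2\le\ip{\Pi z}{P_K(\Pi x+\Pi z)-\Pi x}\le\max_{x'\in\MM_0}\ip{\Pi z}{x'-x}.
\]
Apply Lemma~\ref{lem:pair} with $g=\Pi Z$, followed by Jensen's inequality:
\[
 \E f(Z)^2\le18\,\bigl(\E|\ip{\Pi Z}U|^p\bigr)^{1/p}\le18\,\sigma\sqrt p\le\sigma^2J .
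\]
For the middle step, note that given $U$ the variable $\ip{\Pi Z}U$ is a centered Gaussian of variance at most $\sigma^2$. A standard Gaussian has $L^p$ norm at most $\sqrt p$, because its moment of order $2k=2\lceil p/2\rceil$ is $(2k-1)!!\le k^k$. The last step holds because $36/\sqrt{\log2}<44$.
\end{proof}

\section{Main Results}

We now assemble the three propositions above and the deterministic Proposition~\ref{prop:step} of the appendix. The statement is that of \cite[Theorem 6.1]{FGLMN}, with the absolute constants made explicit: each $C$ may be any number that is at least $44$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mass} and $0<\sigma\le1$. Let $\eps_0,\eps,\gamma>0$ and $\alpha,\beta,\eta\in(0,1)$, and define
\begin{align*}
 R&=C\sigma\sqrt n+C\sigma\sqrt{\log(CN_0/\alpha)},&
 \eps_{\mathrm{emp}}&=2(R+1)^2\,\frac{\sqrt D+2}{\sqrt{N_0}}\bigl(1+\sqrt{2\log(4/\alpha)}\bigr),\\
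 J&=\frac C\sigma\sqrt{\log(1/a)},&
 L&=2+\sigma\bigl(\sqrt D+\sqrt{2\log(1/\beta)}\bigr).
\end{align*}
Suppose that $\delta$ satisfies \eqref{eq:regime}, that $0<\rho\le1$, and that
\begin{gather}
 L\rho+3\delta+\sqrt{2L(L\rho+6\delta)}\le\eps,\label{eq:tuning}\\
 N_{\mathrm{oracle}}\ge\frac C{\delta\Gamma}\log\frac{C|\VV|(r+3)}{\delta\eta}.\label{eq:samples}
\end{gather}
Then, with probability at least
\[
 1-2\alpha-3\exp\left(-\frac{\gamma^4}{32\bigl(1+\gamma/(2J)^{1/4}\bigr)^2}\right)-\eta-\beta,
\]
the output of the algorithm in Section~\ref{sec:algo} satisfies
\[
 |\widehat X-X|\le
 2\left(\frac{4\eps_0^2+2\eps_{\mathrm{emp}}}a\right)^{1/(d+2)}
 +\sigma\bigl((2J)^{1/2}+\gamma(2J)^{1/4}\bigr)+\eps .
\]
\end{theorem}

\begin{proof}
With $y=\Pi Y$,
\[
 |\widehat X-X|\le|X-\Pi X|+|P_Ky-\Pi X|+|\widehat X-P_Ky|.
\]

\textbf{1. PCA bias.} Since $\theta\le\eps_{\mathrm{emp}}$, Proposition~\ref{prop:pca} bounds the first term as required, with failure probability at most $2\alpha$.

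\textbf{2. Statistical risk.} Condition on the PCA batch and on $X$, and take $u=\gamma(2J)^{1/4}$ in Proposition~\ref{prop:risk}. The second term is at most $\sigma(\sqrt J+u)$, with failure probability at most $e^{-u^2/2}$. This is no more than the probability allowed, because
\[
 \frac{\gamma^4}{32\bigl(1+\gamma/(2J)^{1/4}\bigr)^2}\le\frac{u^2}{32}.
\]

\textbf{3. Algorithmic error.} Condition on the PCA batch. By Proposition~\ref{prop:oracle}, \eqref{eq:samples} and a union bound, $|\widehat h-h|\le3\delta$ on $\VV$, with failure probability at most $\eta$. By (G), $\max_{x\in K}|y-x|\le2+|\Pi Z|\le L$, with failure probability at most $\beta$. When both hold, Proposition~\ref{prop:step} and \eqref{eq:tuning} bound the third term by
\[
 \sqrt{9\delta^2+2L(L\rho+6\delta)}\le\eps .
\]

The conditional failure bounds do not depend on the values conditioned on, so they hold unconditionally. Adding them completes the proof.
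\end{proof}

\begin{remark}[Sharper terms]
The proof gives $\theta$ in place of $\eps_{\mathrm{emp}}$, which saves a factor of at least $2(\sqrt D+2)$. It also gives the statistical term $\sigma(\sqrt J+u)$ with failure probability $e^{-u^2/2}$, for every $u\ge0$.
\end{remark}

\begin{remark}[A reduced dimension independent of $d$]\label{rem:dim}
The choice of $D$ was used only to find a unit vector $w\in W$ with $Q(w)\le4\eps_0^2$. The values of $Q$ on an orthonormal basis of $W$ sum to at most $\E|X|^2\le1$, so some basis vector has $Q(w)\le1/(D+1)$. Theorem~\ref{thm:main} therefore also holds when the algorithm is run with
\[
 D=\min\bigl(n,\lceil(2\eps_0)^{-2}\rceil\bigr),
\]
and the separated set $A$ is then unnecessary. For $d\ge2$ and $\eps_0\le1$, this dimension is no larger than the original one, since $a\le1/4$.
\end{remark}

\section{Conclusion}

Each use of the lower-mass condition to control a supremum had the same form: a function that is large at an extremal point remains large on a nearby set of known mass. We applied this to the residual direction of PCA, to the direction queried by the oracle, and, with a pair of points, to the noise vector. Together with standard concentration, this yields the whole theorem. The Cryo-EM guarantee of \cite[Section 7]{FGLMN} is obtained there by checking \eqref{eq:mass} and invoking the theorem, so the present proof serves for it as well.

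Remark~\ref{rem:dim} lowers the cost of the algorithm, because the size of the net $\VV$ is exponential in $D$. It does not affect the factor $1/(\delta\Gamma)$ in \eqref{eq:samples}, which grows very quickly as $\delta/\sigma$ decreases. We have not addressed whether that growth is necessary.

\appendix
\section{The projection step}

\begin{proposition}[Error of the projection step]\label{prop:step}
Let $y\in S$ satisfy $|y-x|\le L$ for all $x\in K$, and suppose that $|\widehat h-h|\le\zeta$ on $\VV$. Then the point $\widehat X$ in \eqref{eq:output} satisfies
\[
 |\widehat X-P_Ky|^2\le\zeta^2+2L(L\rho+2\zeta).
\]
\end{proposition}

\begin{proof}
Put $z=y-P_Ky$ and $\ell=|z|\le L$. We claim that
\[
 \lambda\ge\ell-L\rho-\zeta\qquad\text{and}\qquad\lambda\ip z{v_0}\ge\lambda(\lambda-\zeta).
\]
The first inequality is trivial if $\ell=0$. Otherwise \eqref{eq:obtuse} gives $\ip{y-x}{z/\ell}\ge\ell$ for all $x\in K$. A vector $v\in\VV$ within $\rho$ of $z/\ell$ then has $\ip yv-h(v)\ge\ell-L\rho$, which suffices. The second is trivial if $\lambda=0$. Otherwise $P_Ky\in K$ gives $\ip z{v_0}\ge\ip y{v_0}-h(v_0)\ge\lambda-\zeta$.

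Now $\widehat X-P_Ky=z-\lambda v_0$. Using the claim and the inequality $\ell^2-t^2\le2\ell(\ell-t)$, valid for all real $t$, we obtain
\[
 |z-\lambda v_0|^2\le\zeta^2+\ell^2-(\lambda-\zeta)^2
 \le\zeta^2+2\ell(\ell-\lambda+\zeta)
 \le\zeta^2+2L(L\rho+2\zeta).\qedhere
\]
\end{proof}

\begin{thebibliography}{10}

\bibitem{AGH}
R.~Alvarado, P.~G\'orka and P.~Haj{\l}asz.
Sobolev embedding for $M^{1,p}$ spaces is equivalent to a lower bound of the measure.
arXiv:1903.05793, 2019.

\bibitem{Bed}
W.~Bednorz.
A theorem on majorizing measures.
\emph{Ann. Probab.} 34(5):1771--1781, 2006.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{Cha}
S.~Chatterjee.
A new perspective on least squares under convex constraint.
\emph{Ann. Statist.} 42(6):2340--2381, 2014.

\bibitem{FGLMN}
C.~Fefferman, A.~Gangopadhyay, M.~Lassas, J.~Marty and H.~Narayanan.
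Denoising data using convex relaxations.
arXiv:2605.02327, 2026.

\bibitem{large}
C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan.
Fitting a manifold to data in the presence of large noise.
arXiv:2312.10598, 2023.

\bibitem{FILN}
C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan.
Fitting a manifold of large reach to noisy data.
\emph{J. Topol. Anal.} 17(2):315--396, 2025.

\bibitem{GRR}
A.~M. Garsia, E.~Rodemich and H.~Rumsey, Jr.
A real variable lemma and the continuity of paths of some Gaussian processes.
\emph{Indiana Univ. Math. J.} 20:565--578, 1970.

\bibitem{vdGW}
S.~van de Geer and M.~J. Wainwright.
On concentration for (regularized) empirical risk minimization.
arXiv:1512.00677, 2015.

\bibitem{ZB}
L.~Zwald and G.~Blanchard.
On the convergence of eigenspaces in kernel principal component analysis.
\emph{Advances in Neural Information Processing Systems} 18, 2006.

\end{thebibliography}

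\end{document}
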